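# The Area of the Non-Converging Set of a Knotted Desired Path in $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Lin, Anderson and Cao showed that a closed desired path in $\mathbb R^3$ has a domain of attraction homeomorphic to $\mathbb R^2\times\mathbb S^1$ under a guiding vector field. We ask how small the complement of this domain can be made. For every $C^1$ vector field with an asymptotically stable invariant $C^2$ simple closed curve of thickness $\tau$, we prove that the complement has area at least $c\,\tau^2\,\mathrm{cr}^{3/4}$. Here $\mathrm{cr}$ is the crossing number of the curve and $c>0$ is an absolute constant. We also prove lower bounds that are linear in the bridge number minus one and in the hyperbolic volume. Each of the three bounds is attained, up to a constant factor, by smooth guiding vector fields for an infinite family of knots. In particular, the exponent $3/4$ cannot be increased.

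**Index Terms.** Path following, domain of attraction, knots, Hausdorff measure.

## I. Introduction

A guiding vector field turns a geometric curve into a velocity command: its integral curves approach the curve and then travel along it. If the curve is a closed path $\mathcal P$ in Euclidean space, some initial conditions necessarily fail to approach it [1]. Yao, Lin, Anderson and Cao [2] proved that those which succeed form a set homeomorphic to $\mathbb R^{n-1}\times\mathbb S^1$. One of their motivations was the size of the remaining set, which we call the *non-converging set* $\mathcal F$.

Their theorem gives the same answer for all closed paths, so it leaves open how small a good design can make $\mathcal F$. We study this question in $\mathbb R^3$, where a path can be knotted. Area is the appropriate measure, because every knot type can be followed with a non-converging set of finite area (Section III-D).

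Earlier restrictions on domains of attraction are topological. The domain of attraction of a compact asymptotically stable submanifold is diffeomorphic to a tubular neighborhood [3], [4], and homotopy results for closed attractors are given in [5]. Baryshnikov [6] studies how topologically complicated the discontinuity set of a stabilizing feedback must be. Knotting restricts attractors in $\mathbb R^3$ [7] and forces additional invariant sets [8]. In geometry, related questions concern spines of least size [9] and the area of discs spanning thick unknotted curves [10]. To our knowledge, no lower bound on the area of $\mathcal F$ that grows with the complexity of the knot has been given.

In this paper we prove that
$$
\operatorname{area}(\mathcal F)\ \ge\ c\,\tau^2\max\{\mathrm{cr}(\mathcal P)^{3/4},\ \mathrm{br}(\mathcal P)-1,\ \mathrm{vol}(\mathcal P)\}. \tag{1}
$$
Here $\tau$ is the thickness of $\mathcal P$, and $\mathrm{cr}$, $\mathrm{br}$ and $\mathrm{vol}$ are its crossing number, bridge number and hyperbolic volume. The bound holds for every $C^1$ vector field for which the $C^2$ curve $\mathcal P$ is invariant and asymptotically stable (Theorem 1). Conversely, each of the three terms is attained up to a constant factor, on an infinite family of knots, by guiding vector fields of the form used in [2] (Theorem 2).

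Buck and Simon [11] proved that the *length* of a knot is at least a constant times $\tau\,\mathrm{cr}^{3/4}$. Their inequality does not give (1), since the area of $\mathcal F$ does not control the length of $\mathcal P$. The main step of our proof constructs other curves, whose total length is controlled by the area and which have $\mathcal P$ as a companion or contain its connected summands. Lackenby's theorems on crossing numbers [12], [13] then transfer the estimate back to $\mathcal P$. The longer proofs are in the appendix.

## II. Problem formulation

### A. Preliminaries

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. *Area* means two-dimensional Hausdorff measure. The open $r$-neighborhood of $\mathcal A\subseteq\mathbb R^3$ is $\mathcal N_r(\mathcal A)$. A *grid* is a translate of the tiling of $\mathbb R^3$ by unit cubes. Its cubes, faces and edges are closed sets unless stated otherwise.

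The *thickness*, or reach, of a $C^2$ simple closed curve $\mathcal P$ is the largest $\tau$ such that every point of $\mathcal N_\tau(\mathcal P)$ has a unique nearest point on $\mathcal P$ [14]. It is positive, and the curvature of $\mathcal P$ is at most $1/\tau$. Normal discs of radius less than $\tau$ are pairwise disjoint, and every point of such a disc has the center as its nearest point on $\mathcal P$.

We identify $\mathbb S^3$ with $\mathbb R^3\cup\{\infty\}$. All curves and surfaces are tame, and surfaces are perturbed slightly when needed to make intersections transverse. A solid torus $\mathcal T$ has *core* $\mathcal P$ if $(\mathcal T,\mathcal P)$ is homeomorphic to $(\mathbb D^2\times\mathbb S^1,\{0\}\times\mathbb S^1)$. The closure of $\mathbb S^3\setminus\mathcal T$ is then an *exterior* of $\mathcal P$. A *meridian* is an essential simple closed curve on $\partial\mathcal T$ that bounds a disc in $\mathcal T$.

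For a knot $\mathcal K$, the crossing number $\mathrm{cr}(\mathcal K)$ is the least number of crossings in a diagram. The bridge number $\mathrm{br}(\mathcal K)$ is the least number of local maxima of the height on a curve of that knot type. The volume $\mathrm{vol}(\mathcal K)$ is the total volume of the hyperbolic pieces in the torus decomposition of the exterior. Let $\iota$ denote any one of $\mathrm{cr}$, $\mathrm{br}-1$ and $\mathrm{vol}$. Each vanishes on the unknot and is independent of orientations. We use the following published facts.

**(K1)** For any knots $\mathcal K_1,\dots,\mathcal K_r$,
$$\iota(\mathcal K_1\#\cdots\#\mathcal K_r)\le\sum_i\iota(\mathcal K_i)\le152\,\iota(\mathcal K_1\#\cdots\#\mathcal K_r).$$

**(K2)** If a knot $\mathcal J$ lies in a solid torus with knotted core $\mathcal K$, and lies in no ball inside that solid torus, then $\iota(\mathcal K)\le10^{13}\,\iota(\mathcal J)$.

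**(K3)** If the exterior of $\mathcal K$ has a triangulation with $t$ tetrahedra, then $\mathrm{vol}(\mathcal K)\le Ct$.

For $\mathrm{cr}$, (K1) and (K2) are Theorem 1.1 of [12] and Theorem 1.1 of [13]. For $\mathrm{br}-1$ they hold with constant $1$ by Schubert [15]. For $\mathrm{vol}$, all three follow from its proportionality to the simplicial volume and the additivity of the latter along incompressible tori [16], [17].

### B. Guiding vector fields in $\mathbb R^3$

Let $e=(e_1,e_2):\mathbb R^3\to\mathbb R^2$ be a $C^2$ map with regular value $0$, and suppose that $\mathcal P=e^{-1}(0)$ is a simple closed curve. For gains $k_1,k_2>0$, the guiding vector field of [1], [2] is
$$
\chi=\nabla e_1\times\nabla e_2-k_1e_1\nabla e_1-k_2e_2\nabla e_2. \tag{2}
$$
Along solutions of $\dot\xi=\chi(\xi)$, the function $V=k_1e_1^2+k_2e_2^2$ satisfies
$$
\dot V=-\tfrac12\|\nabla V\|^2, \tag{3}
$$
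and $\mathcal P$ is an asymptotically stable periodic orbit.

### C. Assumptions and problem statement

The lower bound does not need the special form (2).

**Assumption 1.** The desired path $\mathcal P\subseteq\mathbb R^3$ is a $C^2$ embedded circle of thickness $\tau$. It is invariant and asymptotically stable for a $C^1$ vector field $\chi$ on an open set $\mathcal O\supseteq\mathcal P$.

The domain of attraction $D(\mathcal P)$ is the open set of initial conditions whose solutions stay in $\mathcal O$ and converge to $\mathcal P$. The non-converging set is
$$\mathcal F:=\mathbb R^3\setminus D(\mathcal P).$$
For (2) we have $\mathcal O=\mathbb R^3$. For a feedback with a closed switching set, one can take $\mathcal O$ to be its complement. Then $\mathcal F$ includes the switching set and the initial conditions that run into it.

The problem is to bound the area of $\mathcal F$ from below in terms of $\mathcal P$ alone. The dynamics enter only through the following known consequence of the arguments in [2], [3].

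**Lemma 1.** *Under Assumption 1, every compact subset of $D(\mathcal P)$ lies in the interior of a solid torus with core $\mathcal P$.*

*Proof.* Multiply $\chi$ by a positive function so that its flow $\Psi$ on $\mathcal O$ is complete. This does not change $D(\mathcal P)$. Let $\mathcal T_0\subseteq\mathcal O$ be a closed tube around $\mathcal P$. A compact set $\mathcal A\subseteq D(\mathcal P)$ is attracted uniformly, so $\Psi^t(\mathcal A)\subseteq\operatorname{int}\mathcal T_0$ for some $t$. Since $\mathcal P$ is invariant, $\Psi^{-t}(\mathcal T_0)$ is the required solid torus. ∎

## III. The area of the non-converging set

The lower bound is obtained in three stages. First, we place a grid so that few of its edges meet $\mathcal F$. Second, we use those edges to build short polygons that retain the knotting of $\mathcal P$. Third, we combine the resulting estimates. The last subsection constructs the vector fields that show sharpness.

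### A. From area to grid edges

The first stage is an averaging argument of the kind used by Federer and Fleming [18].

**Lemma 2.** *If $\mathcal F$ is closed and has finite area, then there is a grid in which at most $3\operatorname{area}(\mathcal F)$ edges meet $\mathcal F$.*

*Proof.* Translate the standard grid by a uniformly random vector in $[0,1)^3$. The expected number of vertical edges meeting $\mathcal F$ is the volume of the set of points $x$ such that the segment from $x$ to $x+(0,0,1)$ meets $\mathcal F$. The slice of this set at height $h$ is the vertical projection of $\mathcal F\cap\{h\le x_3\le h+1\}$. Projection does not increase area, so the expectation is at most
$$\int_{\mathbb R}\operatorname{area}(\mathcal F\cap\{h\le x_3\le h+1\})\,dh=\operatorname{area}(\mathcal F).$$
Summing over the three directions proves the lemma. ∎

### B. From grid edges to short polygons

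Fix a grid.

**Definition 1.** A *$\nu$-polygon* is a simple closed polygon whose edges have length at most $2$, and at most $\nu$ of whose edges meet any one grid cube.

**Proposition 1 (Shortening).** *There are absolute constants $\nu$ and $C$ with the following property. Let $\mathcal P$ be a knotted $C^2$ embedded circle of thickness $100$, and let $\mathcal G$ be a union of $N<\infty$ grid edges. Suppose that every finite collection of the other grid edges lies in the interior of some solid torus with core $\mathcal P$. Then there are $\nu$-polygons $\mathcal J_1,\dots,\mathcal J_s$, with at most $CN$ edges in total, such that*
$$\iota(\mathcal P)\le10^{13}\sum_{j=1}^s\iota(\mathcal J_j)\qquad\text{for }\iota=\mathrm{cr},\ \mathrm{br}-1,\ \mathrm{vol}.$$

The proof is in Appendix A. The length of $\mathcal P$ does not appear in the statement. The idea is to push the boundary of a large solid torus into a neighborhood of $\mathcal P\cup\mathcal G$, and to cut the exterior wherever $\mathcal P$ is far from $\mathcal G$. Every knotted piece then has its boundary near $\mathcal G$. The distant parts of $\mathcal P$ can therefore be discarded and the remaining arcs closed up near $\mathcal G$.

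**Lemma 3.** *A $\nu$-polygon $\mathcal J$ with $m$ edges satisfies*
$$\mathrm{cr}(\mathcal J)\le C_\nu m^{4/3},\qquad\mathrm{br}(\mathcal J)\le m,\qquad\mathrm{vol}(\mathcal J)\le C_\nu m,$$
*where $C_\nu$ depends only on $\nu$.*

The first estimate is the Buck–Simon argument [11], adapted to polygons with no lower bound on their thickness. The proof is in Appendix B.

### C. The lower bound

**Theorem 1.** *There is an absolute constant $c>0$ such that, under Assumption 1,*
$$\operatorname{area}(\mathcal F)\ge c\,\tau^2\max\{\mathrm{cr}(\mathcal P)^{3/4},\ \mathrm{br}(\mathcal P)-1,\ \mathrm{vol}(\mathcal P)\}.$$

*Proof.* We may assume that $\mathcal P$ is knotted and that $A:=\operatorname{area}(\mathcal F)$ is finite. Rescale space by $100/\tau$. By Lemma 2, there is a grid in which $N\le3\cdot10^4A/\tau^2$ edges meet $\mathcal F$. Let $\mathcal G$ be their union. All other edges lie in $D(\mathcal P)$, so Lemma 1 verifies the hypothesis of Proposition 1.

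Let the resulting polygons have $m_1,\dots,m_s$ edges. By Lemma 3,
$$\mathrm{cr}(\mathcal P)\le C\sum_jm_j^{4/3}\le C\Big(\sum_jm_j\Big)^{4/3}\le CN^{4/3}.$$
In the same way, $\mathrm{br}(\mathcal P)-1\le CN$ and $\mathrm{vol}(\mathcal P)\le CN$. ∎

For a guiding vector field, the thickness can be replaced by bounds on the map $e$.

**Corollary 1.** *In the setting of Section II-B, suppose that the smaller singular value of $de$ is at least $a>0$ on $\mathcal P$, and that $\|d^2e\|\le b$ on the convex hull of $\mathcal P$. Then, for all gains, (1) holds with $a/b$ in place of $\tau$.*

*Proof.* For $x,y\in\mathcal P$, Taylor's formula gives
$$a\operatorname{dist}(y-x,T_x\mathcal P)\le\|de_x(y-x)\|\le\tfrac b2\|y-x\|^2.$$
By [14, Theorem 4.18], the inequality $\operatorname{dist}(y-x,T_x\mathcal P)\le\|y-x\|^2/(2t)$ for all $x,y\in\mathcal P$ is equivalent to $\tau\ge t$. Hence $\tau\ge a/b$. ∎

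**Remark 1.** The homotopy equivalence in [1] would not suffice for Theorem 1. Every smooth knot $\mathcal P$ has linking number $\pm1$ with some straight line: take a generic projection, and the line over a point in a region adjacent to the unbounded one. The complement of this line deformation retracts onto $\mathcal P$, although the line has zero area. What matters is that $\mathcal P$ is the *core* of its domain of attraction, which the homeomorphism constructed in [2] provides.

### D. Sharpness

We first show that any open solid torus with a smooth core can be prescribed as the domain of attraction.

**Proposition 2.** *Let $\mathcal P$ be a smooth embedded circle and $\mathcal U\subseteq\mathbb R^3$ an open set such that $(\mathcal U,\mathcal P)$ is diffeomorphic to $(\mathbb R^2\times\mathbb S^1,\{0\}\times\mathbb S^1)$. For any $k_1,k_2>0$ there is a smooth map $e$, with regular zero set $\mathcal P$, for which (2) has $D(\mathcal P)=\mathcal U$.*

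The proof is in Appendix C.

A *lattice knot* is a simple closed polygon made of unit segments joining centers of grid cubes. Every knot type has such a representative. Round all its corners in one fixed way, within distance $1/4$ of each corner. The result is a smooth curve whose thickness is at least an absolute constant $\tau_0>0$.

**Lemma 4.** *Let $\mathcal P$ be a rounded lattice knot in a rectangular box made of $M$ grid cubes. Then there is a set $\mathcal U$ as in Proposition 2 with $\operatorname{area}(\mathbb R^3\setminus\mathcal U)\le6M$.*

The proof is in Appendix D. It remains to fit complicated knots into small boxes. For this we use twisted bundles of strands, an idea from the study of ropelength [19], [20].

**Theorem 2.** *Fix any positive gains. Each of the following knot types has a smooth representative $\mathcal P$, of thickness $\tau$, and a smooth guiding vector field (2) with the stated property.*

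*(i) For the torus knot $T(q^2,q^2+1)$ with $q\ge2$ even,*
$$\operatorname{area}(\mathcal F)\le C\tau^2q^3,\qquad\text{while}\quad\mathrm{cr}(\mathcal P)=q^4-1.$$

*(ii) For the connected sum of $m\ge1$ copies of the figure-eight knot $4_1$,*
$$\operatorname{area}(\mathcal F)\le C\tau^2m,\qquad\text{while}\quad\mathrm{br}(\mathcal P)-1=m,\quad\mathrm{vol}(\mathcal P)=m\,\mathrm{vol}(4_1)>0.$$

*Hence none of the three exponents in Theorem 1 can be increased, even for guiding vector fields.*

*Proof.* By Lemma 4 and Proposition 2, it suffices to find lattice knots in boxes of volume $O(q^3)$ and $O(m)$, respectively.

For (ii), tie $m$ copies of a fixed lattice figure-eight arc in a row and close up alongside them. The values of $\mathrm{br}$ and $\mathrm{vol}$ follow from additivity.

For (i), start with the $p=q^2$ planar points $(2i,2j)$, $0\le i,j<q$. We move them in steps. In one step each point stays fixed or moves along a unit lattice segment, and the traces of different points are disjoint. Placing the steps at consecutive heights produces a lattice braid.

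The shears $\alpha(x,y)=(x+y,y)$ and $\beta(x,y)=(x,y-x)$ preserve $(2\mathbb Z)^2$. On points with coordinates $O(q)$, each can be carried out in $O(q)$ steps by sliding the rows, or the columns, as rigid blocks. This motion is homotopic to the linear shearing motion. The three motions $\alpha,\beta,\alpha$ together are homotopic in $SL_2(\mathbb R)$ to a clockwise quarter turn. Thus twelve shears give a full twist of the $p$ strands.

Since $q$ is even, the $q\times q$ array has a Hamiltonian cycle, which is a simple planar polygon. In two further steps, move each point clockwise to its successor on this cycle. This braid is conjugate to the rotation of $p$ points on a circle through $2\pi/p$. The full twist is central in the braid group, so the closure of the whole braid is $T(p,p+1)$, after a reflection if necessary.

Close the braid by nested rectangular arcs in the planes $y=\text{constant}$. The resulting lattice knot lies in a cube of side $O(q)$. Its crossing number is $p^2-1$ by [21]. ∎

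## IV. Conclusion and future work

For a closed path in $\mathbb R^3$, the homeomorphism type of the domain of attraction does not depend on the knot type, but the least area of its complement does. Under Assumption 1 this area is at least $c\tau^2\mathrm{cr}^{3/4}$. Guiding vector fields attain this order for a family of torus knots.

Our constant $c$ is very small and has not been optimized, and we do not claim that (1) has the right order for every knot type. The fields in Theorem 2 vanish on all of $\mathcal F$, which the assumptions of [2] allow. We have not determined whether the same orders can be attained with finitely many hyperbolic singular points.

## Appendix

### A. Proof of Proposition 1

We work in $\mathbb S^3$. Let $\mathcal T$ be any solid torus with core $\mathcal P$. Since $\mathcal P$ is knotted, $\pi_1(\partial\mathcal T)\cong\mathbb Z^2$ injects into $\pi_1(\mathbb S^3\setminus\mathcal P)$. In particular, $\partial\mathcal T$ lies in no ball that misses $\mathcal P$. We use the classical innermost-disc argument in the following form.

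**Lemma 5.** *Let $\Delta_1,\dots,\Delta_l$ be discs transverse to $\partial\mathcal T$ whose boundaries miss $\mathcal P\cup\partial\mathcal T$. Suppose that each meets $\mathcal P$ in at most one point, and that the interior of each misses the other discs. Then $\mathcal T$ can be replaced by a solid torus $\mathcal T'$ with core $\mathcal P$ that satisfies the same hypotheses and has the following properties.*

*(i) Every circle of $\partial\mathcal T'\cap\Delta_j$ encloses a point of $\mathcal P$ in $\Delta_j$.*

*(ii) The torus $\partial\mathcal T'$ lies in any prescribed neighborhood of the union of $\partial\mathcal T$ and the subdiscs bounded by the circles of $\partial\mathcal T\cap\Delta_j$, $j=1,\dots,l$.*

*(iii) Every loop in $\mathcal T\cap\bigcup_j\partial\Delta_j$ that has nonzero linking number with $\mathcal P$ lies in $\mathcal T'$.*

*Proof.* If (i) fails, take an innermost offending circle. It bounds a subdisc $\delta$ whose interior misses $\mathcal P\cup\partial\mathcal T$. By injectivity, it also bounds a disc $\delta'\subseteq\partial\mathcal T$. The sphere $\delta\cup\delta'$ bounds a ball that misses $\mathcal P$. The connected surface $\partial\mathcal T\setminus\delta'$ lies outside this ball, since otherwise the ball would contain $\partial\mathcal T$.

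Push $\delta'$ across the ball and slightly past $\delta$. This isotopy fixes $\mathcal P$, removes at least one intersection circle and creates none. The new part of the torus is close to $\delta$.

A component of $\bigcup_j\partial\Delta_j$ containing a loop as in (iii) misses the sphere. It cannot lie in the ball, because the loop links $\mathcal P$. The isotopy can therefore be chosen to fix it. Repeating the operation finitely many times proves the lemma. ∎

*Proof of Proposition 1.*

**Step 1 (Confine the torus near $\mathcal P\cup\mathcal G$).** Choose a box $\mathcal X$ of grid cubes that contains $\mathcal N_{100}(\mathcal P\cup\mathcal G)$. Choose a solid torus $\mathcal T$ with core $\mathcal P$ whose interior contains all grid edges in $\mathcal X$ other than those of $\mathcal G$. Call a grid face or cube in $\mathcal X$ *clean* if it misses $\mathcal P\cup\mathcal G$. Apply Lemma 5 to the clean faces, and keep the name $\mathcal T$ for the result.

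Now $\partial\mathcal T$ misses every clean face. It is connected and lies in no ball missing $\mathcal P$. Hence it misses every clean cube, and also the ball $\mathbb S^3\setminus\operatorname{int}\mathcal X$. Since a cube has diameter less than $2$,
$$\partial\mathcal T\subseteq\mathcal N_2(\mathcal P\cup\mathcal G). \tag{4}$$
By Lemma 5(iii), every loop of edges of clean cubes that has nonzero linking number with $\mathcal P$ still lies in $\mathcal T$.

**Step 2 (Insert normal discs).** Divide $\mathcal P$ into arcs of lengths between $1/2$ and $1$ by cyclically ordered points $p_j$. Call $p_j$ *far* if $\operatorname{dist}(p_j,\mathcal G)>10$. For each far point, let $\Delta_j$ be the normal disc of radius $5$ centered there.

All cubes meeting $\partial\Delta_j$ are clean. Their union is connected and misses $\mathcal P\cup\partial\mathcal T$. Within this union, $\partial\Delta_j$ is homotopic to a loop of grid edges. That loop links $\mathcal P$ once and so lies in $\mathcal T$. Consequently $\partial\Delta_j\subseteq\operatorname{int}\mathcal T$.

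By (4), the circles of $\partial\mathcal T\cap\Delta_j$ lie in the open concentric disc of radius $2$, and so do the subdiscs they bound. Apply Lemma 5 to the discs $\Delta_j$. Afterwards (4) still holds, each $\partial\Delta_j$ is still in $\operatorname{int}\mathcal T$, and the circles in $\Delta_j$ are nested around $p_j$. Let $\mathcal E$ be the closure of $\mathbb S^3\setminus\mathcal T$.

**Step 3 (Split the exterior).** There are two cases.

*Case A: $\partial\mathcal T$ misses all the discs.* Put $\mathcal E_1=\mathcal E$ and $\mathcal S_1=\partial\mathcal E$.

*Case B: $\partial\mathcal T$ meets some disc.* The center and the boundary of $\Delta_j$ lie in $\mathcal T$, so $\mathcal E\cap\Delta_j$ is a union of nested annuli. Their boundary circles link $\mathcal P$ once and are therefore essential on $\partial\mathcal T$. An innermost circle bounds a disc in $\mathcal T$. Since disjoint essential circles on a torus are parallel, all the circles are meridians.

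Cutting along such an annulus realizes a connected sum. Indeed, the annulus and two meridian discs of $\mathcal T$ form a sphere meeting $\mathcal P$ twice. This sphere divides $\mathcal E$ into exteriors of the two summands, and the annulus is meridional in both. Any remaining annuli have meridional boundary in these two exteriors, so the cutting can be repeated.

Thicken the discs $\Delta_j$ to thin disjoint slabs. By transversality, each slab can be parametrized as $\mathbb D^2\times[-1,1]$ so that $\mathcal P$ is its axis and $\mathcal E$ meets it in round concentric annuli times $[-1,1]$. Removing the open slabs from $\mathcal E$ leaves disjoint exteriors $\mathcal E_i$ of knots $\mathcal K_i$, with
$$\mathcal P=\mathcal K_1\#\cdots\#\mathcal K_r.$$
For thin slabs, every $\partial\mathcal E_i$ lies in $\mathcal N_2(\mathcal P\cup\mathcal G)$. It also misses all the discs $\Delta_j$. Discard the indices for which $\mathcal K_i$ is trivial.

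For each remaining $i$, choose one annulus in which $\mathcal E_i$ meets an end of a slab, say $\{r_1\le|z|\le r_2\}\times\{1\}$. Attach to it the cap
$$\mathcal H_i=\{(z,t):t\le1,\ r_1^2\le|z|^2+(1-t)^2\le r_2^2\}.$$
At the other end of a slab, use the reflected cap. The caps are pairwise disjoint because $r_2<1$ and the annuli are disjoint.

Each cap is a 2-handle attached to $\mathcal E_i$ along a meridian, and $\mathcal P$ meets it in its cocore. Hence the sets $\mathcal B_i=\mathcal E_i\cup\mathcal H_i$ are pairwise disjoint balls. The intersection $\mathcal P\cap\mathcal B_i$ is a single arc, which is knotted in $\mathcal B_i$ with type $\mathcal K_i$. Put $\mathcal S_i=\partial\mathcal E_i\cup\mathcal H_i$.

**Step 4 (Locate the knotted pieces).** In both cases we claim that
$$\partial\mathcal E_i\subseteq\mathcal N_{20}(\mathcal G). \tag{5}$$
The group $\pi_1(\partial\mathcal E_i)\cong\mathbb Z^2$ injects into $\pi_1(\mathcal E_i)$, because $\mathcal E_i$ is the exterior of a nontrivial knot. In turn, $\pi_1(\mathcal E_i)$ injects into $\pi_1(\mathcal E)\cong\pi_1(\mathbb S^3\setminus\mathcal P)$, because the pieces are amalgamated along infinite cyclic meridian subgroups.

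Suppose that $x\in\partial\mathcal E_i$ and $\operatorname{dist}(x,\mathcal G)\ge20$. Then $x\in\mathcal N_2(\mathcal P)$. So $x$ lies in the cylinder $\mathcal Z$ formed by the normal discs of radius $2$ over some arc from $p_j$ to $p_{j+1}$. All points of $\mathcal Z$ are within $5$ of $x$, and hence at distance at least $15$ from $\mathcal G$.

It follows that $p_j$ and $p_{j+1}$ are far, so the ends of $\mathcal Z$ lie in $\Delta_j$ and $\Delta_{j+1}$. The side of $\mathcal Z$ lies outside $\mathcal N_2(\mathcal P\cup\mathcal G)$. Thus $\partial\mathcal E_i$ misses $\partial\mathcal Z$ and is contained in $\mathcal Z\setminus\mathcal P$. This space has cyclic fundamental group, contradicting injectivity. This proves (5).

A thin slab has diameter less than $12$. Therefore each connected set $\mathcal S_i$ lies in $\mathcal N_{32}(\mathcal G)$.

**Step 5 (Construct short cycles).** Let $\mathcal P'$ be the polygon with vertices $p_j$. The curvature of $\mathcal P$ is at most $1/100$, so each edge of $\mathcal P'$ meets each normal disc of radius $1/4$ over the corresponding arc exactly once, in its interior. A homeomorphism supported in these discs therefore carries $\mathcal P$ to $\mathcal P'$.

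Perturb $\mathcal P'$ into general position with respect to the grid. The combined homeomorphism moves points by less than $1$. Apply it to $\mathcal T$, $\mathcal E_i$, $\mathcal H_i$, $\mathcal B_i$ and $\mathcal S_i$, keeping their names. Now $\mathcal S_i\subseteq\mathcal N_{40}(\mathcal G)$.

Only a bounded number of edges of $\mathcal P'$ meet any one cube. To see this, consider the radius-one tubes over the corresponding arcs of $\mathcal P$. They have disjoint interiors, have volume at least $\pi/2$ each, and lie in a ball of radius $5$.

At most $CN$ grid cubes meet $\mathcal N_{40}(\mathcal G)$. Each $\mathcal S_i$ lies in the interior of one component of their union. We treat each such component $\mathcal Q$ separately, using homology with coefficients in $\mathbb Z/2$.

Let $\mathcal R$ be the closure of $\mathbb R^3\setminus\mathcal Q$. Excision and the connectedness of $\mathcal Q$ give
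$$H_1(\mathcal R,\partial\mathcal Q)\cong H_1(\mathbb R^3,\mathcal Q)\cong\widetilde H_0(\mathcal Q)=0.$$
Let $\mathcal R'$ be the union of those components of $\mathcal R$ that meet $\mathcal P'$. Then $H_1(\mathcal R',\mathcal R'\cap\partial\mathcal Q)=0$ as well. The chain $\mathcal P'\cap\mathcal R$ is a relative cycle. So there is a chain $w$ in $\mathcal R'\cap\partial\mathcal Q$ such that $(\mathcal P'\cap\mathcal R)+w$ bounds in $\mathcal R'$.

Join each point of $\mathcal P'\cap\partial\mathcal Q$ to a fixed corner of its face by a segment. By general position, these segments meet only at corners. Together with the grid edges in $\partial\mathcal Q$, they form a graph whose complementary regions in $\partial\mathcal Q$ are open discs. We may therefore choose $w$ in this graph. Define the cycle
$$\zeta=(\mathcal P'\cap\mathcal Q)+w.$$
By construction,
$$\zeta+\mathcal P'\ \text{ bounds in }\mathcal R'. \tag{6}$$

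The cycle $\zeta$ is an embedded graph with straight edges of length at most $2$. At most $\nu$ of its edges meet any cube, for an absolute constant $\nu$. All its vertices have even degree, so it is a union of edge-disjoint $\nu$-polygons. Every edge lies in $\mathcal Q$. Summing over the components $\mathcal Q$, we obtain polygons $\mathcal J_1,\dots,\mathcal J_s$ with at most $CN$ edges in total.

**Step 6 (Compare the invariants).** Suppose that $\mathcal S_i\subseteq\operatorname{int}\mathcal Q$. Each component of $\mathcal R'$ misses $\partial\mathcal E_i$ and contains a point of $\mathcal P'$, which lies outside $\mathcal E_i$. Hence
$$\mathcal R'\cap\mathcal E_i=\emptyset. \tag{7}$$

In Case A, (6) and (7) show that $\zeta$ lies in $\operatorname{int}\mathcal T$ and is homologous there to the core $\mathcal P'$. One of its polygons $\mathcal J_j$ therefore has odd winding number in $\mathcal T$, and so lies in no ball in $\mathcal T$. By (K2), $\iota(\mathcal P)\le10^{13}\iota(\mathcal J_j)$.

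In Case B, $w$ misses $\mathcal E_i$ by (7). It misses $\mathcal H_i$ because $\mathcal H_i\subseteq\operatorname{int}\mathcal Q$. Thus $\zeta\cap\mathcal B_i$ is the single arc $\mathcal P'\cap\mathcal B_i$. This arc belongs to exactly one polygon of $\zeta$, and we assign $i$ to that polygon.

The balls $\mathcal B_i$ are disjoint. So each polygon is the connected sum of the knots $\mathcal K_i$ assigned to it, suitably oriented, and one further knot. The two inequalities in (K1) now give
$$\iota(\mathcal P)\le\sum_i\iota(\mathcal K_i)\le152\sum_j\iota(\mathcal J_j).\qquad∎$$

### B. Proof of Lemma 3

**Crossing number.** Project $\mathcal J$ in a uniformly random direction. Two edges can cross only if their projected midpoints are within distance $2$. If the midpoints are at distance $d\ge2$, this has probability $1-\sqrt{1-4/d^2}\le4/d^2$. For every $d\ge0$ the probability is therefore at most $9/(d+1)^2$.

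A ball of radius $d$ contains at most $\nu(2d+2)^3$ midpoints. So the $j$-th nearest midpoint to a given one, at distance $d_j$, satisfies $(d_j+1)^{-2}\le4(\nu/j)^{2/3}$. The expected number of crossings is at most
$$m\sum_{j=1}^m36(\nu/j)^{2/3}\le108\,\nu^{2/3}m^{4/3}.$$
Almost every projection is a knot diagram, which gives the first estimate.

**Bridge number.** A generic linear height function on $\mathcal J$ has local maxima only at vertices.

**Volume.** Implied constants in this part depend on $\nu$. We use a Whitney-type subdivision. Since $\mathcal J$ has length at most $2m$, it lies inside a cube made of grid cubes whose side is a power of two and is $O(m)$. Subdivide recursively: a cube of side $r\ge2$ is split into eight if it is within distance $r$ of $\mathcal J$ in the maximum norm.

The polygon is covered by at most $2m/r+1$ arcs of length at most $r$. Hence $O(m/r+1)$ cubes of side $r$ are split, and there are $O(m)$ final cubes. Those that meet $\mathcal J$ are unit cubes.

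The sides of two touching final cubes differ by a factor of at most two. Otherwise the larger one, of side $r$, would touch a split cube of side at most $r/2$. It would then be within $r$ of $\mathcal J$ and would itself have been split.

Cut each unit cube that meets $\mathcal J$ by $O(1)$ planes, so that $\mathcal J$ lies in the edges of the resulting convex cells. Every cell has $O(1)$ faces and touches $O(1)$ other cells. Their boundaries can therefore be triangulated compatibly with $O(1)$ triangles each. Cone each cell from an interior point, and cone the boundary of the large cube to $\infty$.

This triangulates $\mathbb S^3$ with $O(m)$ tetrahedra, with $\mathcal J$ as a subcomplex. An exterior of $\mathcal J$ is a subcomplex of the second barycentric subdivision, so (K3) applies. ∎

### C. Proof of Proposition 2

**Step 1 (Choose the direction of $e$).** Let $(z,\theta)\in\mathbb C\times\mathbb S^1$ be product coordinates on $\mathcal U$, with $\mathbb S^1\subseteq\mathbb C$. Let $u:\mathbb R^3\setminus\mathcal P\to\mathbb S^1$ be a smooth map representing the linking number with $\mathcal P$. With a suitable orientation, its restriction to $\{0<|z|\le1\}$ is homotopic to $\theta^lz/|z|$ for some integer $l$. Replace the coordinate $z$ by $\theta^lz$. After a homotopy we may assume that $u=(u_1,u_2)$ equals $z/|z|$ near $\mathcal P$.

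**Step 2 (Choose the size of $e$).** Let $\psi\ge0$ be a smooth function that is positive exactly on $(-3/4,3/4)$ and equals $1$ near $0$. For $j\ge0$, put
$$g_j=\int_0^{|z|}\psi(t-j)\,dt\quad\text{on }\mathcal U.$$
This function is constant outside a compact subset of $\mathcal U$. Extend it to $\mathbb R^3$ by that constant. For $j\ge1$ the extension is smooth, has bounded derivatives, and vanishes where $|z|\le1/4$.

Choose $\varepsilon_j>0$ so small that $\sum_{j\ge1}\varepsilon_jg_j$ converges in every $C^k$ norm, and let $g=g_0+\sum_{j\ge1}\varepsilon_jg_j$. Then $g$ is smooth and positive off $\mathcal P$, and equals $|z|$ near $\mathcal P$. On $\mathcal U$ it is a function of $|z|$ with positive derivative. At every point outside $\mathcal U$ it takes its maximum value.

**Step 3 (Identify the domain of attraction).** Set $e_i=g\,u_i/\sqrt{k_i}$ off $\mathcal P$, and $e_i=0$ on $\mathcal P$. Near $\mathcal P$, the functions $\sqrt{k_i}\,e_i$ are the real and imaginary parts of $z$. So $e$ is smooth and has $\mathcal P$ as its regular zero set.

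We have $V=g^2$. By (3), the compact sets $\{|z|\le r\}$ are forward invariant and $\dot V<0$ on $\mathcal U\setminus\mathcal P$. Hence $\mathcal U\subseteq D(\mathcal P)$.

Outside $\mathcal U$ we have $k_1e_1\nabla e_1+k_2e_2\nabla e_2=\frac12\nabla V=0$ and $e\ne0$. The two gradients are therefore linearly dependent there, and $\chi=0$. Thus $D(\mathcal P)=\mathcal U$. ∎

### D. Proof of Lemma 4

Take a vertical ray going upward from a top corner of the box. Consider $M+1$ open cells: the interiors of the $M$ cubes, and the complement in $\mathbb R^3$ of the box and the ray. Each is an open ball. For the last one, note that the outside of the box in $\mathbb S^3$ is a ball, and that the ray together with $\infty$ is a radius of this ball.

Form the graph whose vertices are the cells and whose edges are the grid faces between them. It is connected, and the lattice knot is a cycle in it. Choose a connected spanning subgraph in which this is the only cycle. In each face belonging to the subgraph, take a small open round disc about its center, which we call a *window*.

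Let $\mathcal U$ be the union of the cells and the windows. It is open. Its complement lies in the ray and the faces of the $M$ cubes, so it has area at most $6M$.

A cell that is a leaf of the subgraph, together with its window, is diffeomorphic to a closed half-space. It is thus an open collar attached to the rest of $\mathcal U$ along that window. Deleting the cell and its window does not change the diffeomorphism type of $(\mathcal U,\mathcal P)$.

After deleting leaves repeatedly, only the cubes along the knot remain. Each of these, together with its two windows, is diffeomorphic to $\mathbb R^2\times[0,1]$ with $\mathcal P$ as its axis. They are glued cyclically into an orientable manifold, so the resulting pair is $(\mathbb R^2\times\mathbb S^1,\{0\}\times\mathbb S^1)$. ∎
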